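# Higher-Order Langevin Dynamics Forget Their Initial State at a Last Passage Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order Langevin dynamics (HOLD) turn data into noise through a chain of auxiliary variables. Their critically damped version, HOLD++, optimizes the rate of convergence as time tends to infinity. We ask when the chain actually forgets its initial state. If the drift has real eigenvalues $-\lambda_1,\dots,-\lambda_n$, we show that the determinant of the transition covariance is the distribution function of a last passage time with rates $\lambda_i+\lambda_j$. We deduce that, among such chains with a given friction, critical damping retains the least information at every finite time. For arbitrary chains, we prove that cutoff is equivalent to the product condition and occurs at the maximal group delay of an all-pass filter. For HOLD++, the divergence from the prior has a thinned Tracy–Widom profile, with the thinning set by the initial auxiliary variance. Under the customary normalization, HOLD++ needs time asymptotic to $\sqrt{2n}$, while HOLD with equally spaced rates needs only $\sqrt2\log n$.

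## 1 Introduction

A diffusion model runs a forward process up to a finite time and then treats its law as Gaussian. Dockhorn et al. (2022) added a velocity variable to this process, and Shi & Liu (2024) added longer chains of variables. Sterling et al. (2025) derived the critically damped chain of every order $n$, called HOLD++, and proved that it has the largest spectral gap for a given friction. With the first coupling normalized to one, that gap is $\sqrt{2n-3}$.

A growing gap suggests that higher orders converge sooner. However, the drift of HOLD++ is similar to a single Jordan block of size $n$, and the gap says little about such a matrix at finite times. This motivates our question: *when does the chain forget its initial state, and is critical damping optimal at that time?* Our contributions are the following.

- For real spectra, the information retained at time $t$ is expressed exactly through last passage percolation (Theorem 1).
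- Among real spectra with a given friction, critical damping is shown to minimize this information at every order and every time (Theorem 2).
- For all chains, the mixing time is located with an error bound uniform in the order, and cutoff is characterized (Theorem 3).
- The data are shown to be forgotten by half the cutoff time, and the limiting profile of the divergence from the prior is computed for HOLD++ (Theorem 4).

Section 2 reviews earlier work and Section 3 treats the two lowest orders. Section 4 proves the exact formula, Section 5 optimality, and Section 6 cutoff. Section 7 starts the process from data, Section 8 compares HOLD with HOLD++, and Section 9 concludes.

## 2 Related Works

Finite-time relaxation of the critically damped Gaussian chain was studied at order two by Eberle & Lörler (2024) and at order three by Brigati et al. (2024). At general order, Sterling et al. (2026) identify the response $t^{n-1}e^{-\lambda t}$ of the data variable and interpret it as a low-pass filter. Guillin & Monmarché (2016) optimize asymptotic rates over general linear drifts, and Trélat & Zuazua (2026) expand controllability Gramians at small times. Our results cover arbitrary orders and the times between these two regimes.

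The model for our question is the work of Diaconis & Saloff-Coste (2006) on birth and death chains started at an endpoint. There the separation distance is the tail of a sum of independent exponentials. Cutoff is equivalent to Peres's product condition, which requires the gap times the mixing time to diverge. For Langevin chains, which are not reversible, a last passage time replaces the sum. A Tracy–Widom cutoff profile was found earlier for the asymmetric exclusion process by Bufetov & Nejjar (2022).

Blower (2008) showed that Gramians of linear systems give generating functions of determinantal point processes. This is the closest precedent for Theorem 1. We identify the process for a Langevin chain using the formulas of Borodin & Péché (2008). Limit laws for the resulting last passage times are known for equal rates (Johansson, 2000) and for power-law rates (Johansson, 2007). We claim no new limit law for percolation, and Appendix C follows Johansson's contour method.

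The triangular form in Lemma 1 is the finite Livšic model, and the Hankel factorization in Lemma 2 is standard in systems theory. Applying Prékopa's theorem on a logarithmic scale is a known device for weighted sums (Yu, 2011). To our knowledge, the optimality and cutoff theorems below are new.

## 3 The Simple Cases, $n=1$ and $n=2$

For $dx_t=-\xi x_t\,dt+\sqrt{2\xi}\,dw_t$, the variance of $x_t$ given $x_0$ is $1-e^{-2\xi t}$. This is the distribution function of an exponential variable of rate $2\xi$.

At order two, take the drift
$$F=\begin{pmatrix}0&\gamma\\-\gamma&-2\end{pmatrix},\qquad \delta^2=1-\gamma^2 .$$
The transition covariance is $I-e^{tF}e^{tF^T}$. Since $(F+I)^2=\delta^2I$, a direct calculation gives
$$\det\big(I-e^{tF}e^{tF^T}\big)=(1-e^{-2t})^2-4e^{-2t}\,\frac{\sinh^2(\delta t)}{\delta^2}. \tag{1}$$
At critical damping, $\delta=0$, this is the distribution function of $X_{11}+\max(X_{12},X_{21})+X_{22}$ for independent exponentials of rate $2$.

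For each $t>0$, expression (1) decreases when $\delta$ becomes real and increases when $\delta$ becomes imaginary. Thus critical damping is better than overdamping, but oscillation can improve on it. The restriction to real spectra in Theorem 2 therefore cannot be dropped.

## 4 Methods

A *chain* of order $n$ has couplings $\gamma_1,\dots,\gamma_{n-1}>0$, friction $\xi>0$, and
$$F=\sum_{i=1}^{n-1}\gamma_i(E_{i,i+1}-E_{i+1,i})-\xi E_{n,n},\qquad c=\sqrt{2\xi}\,e_n,$$
where $E_{i,j}=e_ie_j^T$. Each of the $h$ data coordinates evolves by $dx_t=Fx_t\,dt+c\,dw_t$, with independent noises. We scale space so that the parameter $L$ of Sterling et al. (2025) equals one. The prior is then $\pi=\mathcal N(0,I_{nh})$. The basic identity is
$$F+F^T=-cc^T. \tag{2}$$

Write the eigenvalues of $F$ as $-\lambda_1,\dots,-\lambda_n$, and call the $\lambda_j$ the *rates*. They sum to $\xi$. Tridiagonality prevents an eigenvector from having last entry zero, so (2) gives $\operatorname{Re}\lambda_j>0$. Differentiating the squared norm and using (2) gives
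$$\|e^{tF}v\|^2=\int_t^\infty|c^Te^{yF}v|^2\,dy, \tag{3}$$
and the same holds for $F^T$.

**Definition 1.** A chain is *non-oscillatory* if its rates are real. It is *critically damped* if they all equal $\xi/n$.

Put $M_t=e^{tF}e^{tF^T}$. In each coordinate, the law of $x_t$ given $x_0$ is $\mathcal N(e^{tF}x_0,I-M_t)$. We use three measures of memory.

1. For $x_0\sim\pi$, the mutual information between $x_0$ and $x_t$ is
$$\mathcal I_t=-\tfrac h2\log\det(I-M_t).$$
2. The singular values of $e^{tF}$ are $\sigma_1(t)\ge\sigma_2(t)\ge\cdots$, with $\sigma_k=0$ for $k>n$. The first is the worst-case contraction factor for two trajectories driven by the same noise.
3. In training, $x_0$ consists of data $q_0\sim\nu$ and independent $\mathcal N(0,\alpha I_h)$ auxiliary variables. We assume $\alpha>0$ and $\mathbb E\|q_0\|^2<\infty$. We write $p_t$ for the resulting law of $x_t$, and $K_t=\mathrm{KL}(p_t\|\pi)$.

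**Lemma 1.** *For $\lambda\in(0,\infty)^n$, let $F_\lambda$ be upper triangular, with diagonal entries $-\lambda_j$ and entries $-2\sqrt{\lambda_i\lambda_j}$ for $i<j$. There is a chain with rates $\lambda$, and every such chain is orthogonally similar to $F_\lambda$, for any ordering of the rates.*

The proof is in Appendix A.

For positive rates, let $X_{ij}$, $1\le i,j\le n$, be independent exponentials of rates $\lambda_i+\lambda_j$. The *last passage time* is
$$Y=\max_{P}\sum_{(i,j)\in P}X_{ij},$$
where $P$ ranges over up-right lattice paths from $(1,1)$ to $(n,n)$. Let $Z$ have independent centered circular complex Gaussian entries with $\mathbb E|Z_{ij}|^2=1/(\lambda_i+\lambda_j)$.

We use two facts from Borodin & Péché (2008, Theorem 1 and Proposition 1). The largest eigenvalue of $ZZ^*$ has the law of $Y$. For distinct rates, the unordered eigenvalues have density on $(0,\infty)^n$ proportional to $\det[e^{-\lambda_iy_j}]^2$.

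**Theorem 1.** *Consider a non-oscillatory chain, and let $N_t$ count the eigenvalues of $ZZ^*$ above $t$. For all $t>0$ and $\alpha\ge0$, with $0^0=1$,*
$$\det\big(I-(1-\alpha)M_t\big)=\mathbb E\,\alpha^{N_t}. \tag{4}$$
*In particular,*
$$\det(I-M_t)=\mathbb P(Y\le t),\qquad \mathcal I_t=-\tfrac h2\log\mathbb P(Y\le t). \tag{5}$$

*Proof.* By Lemma 1 we may use $F_\lambda$, which satisfies (2) with $c_j=\sqrt{2\lambda_j}$. Both sides of (4) are continuous in $\lambda$. For the right side, rescale the entries of one fixed Gaussian matrix and note that $t$ is almost surely not an eigenvalue. We may therefore assume distinct rates.

Choose real eigenvectors with $F^Tu_j=-\lambda_ju_j$. Equation (2) gives
$$(\lambda_i+\lambda_j)\,u_i^Tu_j=(c^Tu_i)(c^Tu_j).$$
Hence $c^Tu_j\ne0$, and we normalize it to one. Then
$$u_i^T\big(I-(1-\alpha)M_t\big)u_j=\frac{1-(1-\alpha)e^{-(\lambda_i+\lambda_j)t}}{\lambda_i+\lambda_j}=\int_0^\infty e^{-(\lambda_i+\lambda_j)y}\alpha^{\mathbf 1\{y>t\}}dy.$$
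Take determinants and divide by $\det[u_i^Tu_j]$, which is the case $\alpha=1$. Andréief's identity yields
$$\det\big(I-(1-\alpha)M_t\big)=\frac{\int\det[e^{-\lambda_iy_j}]^2\,\alpha^{\#\{j:\,y_j>t\}}\,dy}{\int\det[e^{-\lambda_iy_j}]^2\,dy}.$$
This is (4), and $\alpha=0$ gives (5). ∎

## 5 Optimality of Critical Damping at Every Time

A last passage time is a convex, increasing function of its weights. Through (5), this gives a convexity property of the covariance.

**Theorem 2.** *Fix $n$ and $t>0$.*

*(a) The information $\mathcal I_t$ is a symmetric, strictly convex function of $\lambda\in(0,\infty)^n$. Among non-oscillatory chains with friction $\xi$, it is minimized exactly at critical damping.*

*(b) In the same class, critical damping minimizes the data amplitude $r_t=\|e^{tF}e_1\|$. If $\alpha=1$, it also minimizes $K_t$ for every data law $\nu$.*

*Proof.* (a) For $y\in\mathbb R^{n\times n}$, let $\mathcal L(y)=\max_P\sum_{(i,j)\in P}e^{y_{ij}}$. This function is convex and nondecreasing in each entry. The logarithm of a standard exponential has the log-concave density $e^{y-e^y}$. Therefore $\mathbb P(Y\le t)=\Phi(\theta)$, where $\theta_{ij}=\log(\lambda_i+\lambda_j)$ and
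$$\Phi(\theta)=\int\mathbf 1\{\mathcal L(y-\theta)\le t\}\prod_{i,j}e^{y_{ij}-e^{y_{ij}}}\,dy.$$
The integrand is jointly log-concave in $(y,\theta)$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\log\Phi$ is concave. It is also nondecreasing in each $\theta_{ij}$, and each $\theta_{ij}$ is concave in $\lambda$. Thus $\mathcal I_t$ is convex in $\lambda$.

By Lemma 1, $\mathcal I_t$ is symmetric and real-analytic. If it were affine on a segment, it would be affine on the whole intersection of that line with $(0,\infty)^n$. This intersection has a finite endpoint at which some $\lambda_j$ vanishes. But
$$\mathbb P(Y\le t)\le\mathbb P(X_{jj}\le t)\le2\lambda_jt,$$
so $\mathcal I_t$ diverges at that endpoint, a contradiction. The convexity is therefore strict. Averaging $\lambda$ over its permutations identifies the minimizer.

(b) By the cofactor formula, $c^T(zI-F)^{-1}e_1$ is a nonzero multiple of $\prod_j(z+\lambda_j)^{-1}$. Hence $c^Te^{yF}e_1$ is a multiple of the density $f$ of a sum $S$ of independent exponentials with rates $\lambda_j$. By (3),
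$$r_t^2=\frac{\int_t^\infty f^2}{\int_0^\infty f^2}. \tag{6}$$
Let $D$ be uniform on the probability simplex. The convolution integral gives
$$f(y)\propto y^{n-1}e^{-\xi y/n}\,m(y),\qquad m(y)=\mathbb E\exp\Big(-y\sum_j(\lambda_j-\xi/n)D_j\Big).$$
The function $m$ is convex with $m'(0)=0$, so it is nondecreasing on $[0,\infty)$. Comparing $m(y)$ with $m(t)$ shows that $\int_t^\infty f^2/\int_0^tf^2$ is at least its value for $m\equiv1$, which is critical damping.

Now let $\alpha=1$ and $v=e^{tF}e_1$. Given $q_0$, the state has law $\mathcal N(v\otimes q_0,(I-vv^T)\otimes I_h)$. Rotating $v$ onto the first axis gives
$$K_t=\mathrm{KL}\Big(\operatorname{Law}\big(r_tq_0+\sqrt{1-r_t^2}\,\epsilon\big)\,\Big\|\,\mathcal N(0,I_h)\Big), \tag{7}$$
with $\epsilon$ an independent standard Gaussian. By data processing for the Ornstein–Uhlenbeck semigroup, (7) is nondecreasing in $r_t$. ∎

Part (a) also compares overdamped chains with one another. Moving two unequal rates closer while preserving their sum strictly reduces $\mathcal I_t$ at every time.

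## 6 Cutoff

In this section the rates may be complex. Define
$$a=\min_j\operatorname{Re}\lambda_j,\qquad d(\omega)=\sum_j\operatorname{Re}\frac{2}{\lambda_j+i\omega},\qquad \tau=\max_{\omega\in\mathbb R}d(\omega),\qquad W=\Big(\frac{\tau}{a^2}\Big)^{1/3}.$$
The term with the slowest rate shows that $a\tau\ge2$, so $1/a\le W\le\tau$. For a non-oscillatory chain,
$$\tau=2\sum_j\lambda_j^{-1}.$$

Let $t_{\rm mix}=\inf\{t:\sigma_1(t)\le1/2\}$. A sequence of chains has *cutoff at times $t_m$* if $\sigma_1(ut_m)$ tends to $1$ for $0<u<1$ and to $0$ for $u>1$.

**Theorem 3.** *There are constants $C_k$, depending only on $k$, such that every chain satisfies*
$$\sigma_1(\tau+sW)\le2e^{-s/2}\qquad(s\ge0), \tag{8}$$
$$\sigma_k(\tau-sW)\ge1-C_ks^{-3}\qquad(0<s\le\tau/W,\ k\ge1). \tag{9}$$
*In particular $t_{\rm mix}=\tau+O(W)$, with an absolute implied constant. For any sequence of chains, the following are equivalent:*

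1. *there is cutoff;*
2. *$a\,t_{\rm mix}\to\infty$;*
3. *$a\tau\to\infty$.*

*When these hold, the cutoff is at $\tau$.*

The proof occupies the next three subsections.

### 6.1 From Matrices to Filters

Let $g(y)=c^Te^{yF}c$ for $y\ge0$, and $g(y)=0$ otherwise. Let $\Gamma_t$ be the operator on $L^2(0,\infty)$ with kernel $g(x+y+t)$.

**Lemma 2.** *The nonzero singular values of $\Gamma_t$ are those of $e^{tF}$. For $\operatorname{Re}z>-a$,*
$$1-\int_0^\infty e^{-zy}g(y)\,dy=B(z):=\prod_j\frac{z-\lambda_j}{z+\lambda_j}.$$

*Proof.* By (3), the maps $(Uv)(y)=c^Te^{yF}v$ and $(Vv)(y)=c^Te^{yF^T}v$ are isometries from $\mathbb C^n$ into $L^2(0,\infty)$. Since $\Gamma_t=Ue^{tF}V^*$, the first claim follows. The matrix determinant lemma and (2) give
$$1-c^T(zI-F)^{-1}c=\frac{\det(zI+F^T)}{\det(zI-F)}=B(z).\qquad ∎$$

Thus the filter $\mathcal Bu=u-g*u$ has Fourier multiplier $B(i\omega)$. If $u$ is supported in $(-\infty,0]$ and $\check u(y)=u(-y)$, then
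$$(\mathcal Bu)(t+x)=-(\Gamma_t\check u)(x),\qquad x>0. \tag{10}$$
So $\sigma_1(t)^2$ is the largest fraction of the energy of a past input that can leave the filter after time $t$.

### 6.2 From Filters to Their Delays

Put $\zeta_j=\lambda_j+i\omega$. We use that the rates are closed under conjugation.

*Proof of (8).* Let $0<\eta\le a/2$. Multiplying input and output by $e^{\eta x}$ changes the multiplier to $B(i\omega-\eta)$. Plancherel's theorem and (10) give
$$\sigma_1(t)\le e^{-\eta t}\sup_\omega|B(i\omega-\eta)|=e^{-\eta t}\sup_\omega\prod_j\frac{|\zeta_j+\eta|}{|\zeta_j-\eta|}.$$
For $\operatorname{Re}\zeta\ge a$,
$$\frac{\partial}{\partial\eta}\log\frac{|\zeta+\eta|}{|\zeta-\eta|}=\frac{2(|\zeta|^2-\eta^2)\operatorname{Re}\zeta}{|\zeta^2-\eta^2|^2}\le\frac{2\operatorname{Re}\zeta}{|\zeta|^2-\eta^2}\le\Big(1+\frac{4\eta^2}{3a^2}\Big)\operatorname{Re}\frac2\zeta .$$
Summing over $j$ and integrating in $\eta$, we obtain
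$$\sigma_1(t)\le\exp\Big(-\eta(t-\tau)+\tfrac49W^3\eta^3\Big).$$
The choice $\eta=1/(2W)$ proves (8). ∎

*Proof of (9).* We have
$$B(i\omega)=(-1)^n\prod_j\bar\zeta_j/\zeta_j=e^{-i\vartheta(\omega)},\qquad\vartheta'=d.$$
In other words, the filter is all-pass and $d$ is its group delay. Since $|\cos3\varphi|\le3\cos\varphi$ for $|\varphi|\le\pi/2$,
$$|d''|\le4\sum_j|\operatorname{Re}\zeta_j^{-3}|\le\frac{6d}{a^2}\le6W^3 .$$
Let $\omega_0$ maximize $d$. Then $d'(\omega_0)=0$, and Taylor's theorem gives
$$|\vartheta(\omega)-\vartheta(\omega_0)-\tau(\omega-\omega_0)|\le W^3|\omega-\omega_0|^3. \tag{11}$$

Fix a $k$-dimensional subspace of $C_c^\infty(-1,0)$, and let $C_k$ be the maximum of $\|\phi'''\|_2/\|\phi\|_2$ on it. For $\phi$ in this subspace, set $u(x)=e^{i\omega_0x}\phi(x/(sW))$. By (11) and Plancherel's theorem, there is a constant $\varepsilon$ of modulus one with
$$\|\mathcal Bu-\varepsilon\,u(\cdot-\tau)\|_2\le C_ks^{-3}\|u\|_2 .$$
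The translate $u(\cdot-\tau)$ is supported to the right of $t=\tau-sW$. By (10),
$$\|\Gamma_t\check u\|_2\ge(1-C_ks^{-3})\|u\|_2$$
on a $k$-dimensional space. The min–max principle gives (9). ∎

### 6.3 From Delays to the Product Condition

Since $\sigma_1$ is nonincreasing, (8) and (9) give $t_{\rm mix}=\tau+O(W)$.

Suppose there is cutoff at $t_m$. Then $t_{\rm mix}\sim t_m$. The norm dominates the spectral radius, so $e^{-2at_m}\le\sigma_1(2t_m)\to0$. Hence condition 1 implies condition 2.

By (8), $t_{\rm mix}\le\tau+3W\le4\tau$, so condition 2 implies condition 3.

Under condition 3, $W/\tau=(a\tau)^{-2/3}\to0$, and (8) and (9) give cutoff at $\tau$. This completes the proof of Theorem 3. ∎

## 7 Convergence from Data

We now turn to the initialization used in training. Let $A_s$ be the operator on $L^2(s,\infty)$ with the Airy kernel $\int_0^\infty\operatorname{Ai}(x+z)\operatorname{Ai}(y+z)\,dz$. The Tracy–Widom distribution function is $F_{\rm TW}(s)=\det(I-A_s)$ (Tracy & Widom, 1994).

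**Theorem 4.** *Fix $h$, $\nu$ and $\alpha>0$. Consider a sequence of non-oscillatory chains with $a\tau\to\infty$, and fix $u>0$.*

*(a) If $u>1/2$, the mutual information between $q_0$ and $x_{u\tau}$ tends to zero.*

*(b) If $\alpha=1$, then $K_{u\tau}$ tends to $\mathrm{KL}(\nu\|\mathcal N(0,I_h))\in[0,\infty]$ for $u<1/2$, and to zero for $u>1/2$.*

*(c) If $\alpha\ne1$, then $K_{u\tau}$ tends to infinity for $u<1$, and to zero for $u>1$.*

*(d) For critically damped chains with common rate $\lambda=\lambda(n)$, fix $s\in\mathbb R$ and put $t=(2n+s(2n)^{1/3})/\lambda$. As $n\to\infty$,*
$$\mathcal I_t\to-\tfrac h2\log F_{\rm TW}(s),$$
$$K_t\to-\tfrac h2\Big[\log\det\big(I-(1-\alpha)A_s\big)+(1-\alpha)\operatorname{Tr}A_s\Big].$$

For $0<\alpha<1$, the last determinant is the distribution function of the largest point of the Airy point process after each point is deleted independently with probability $\alpha$. The limit does not depend on the data law.

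The first of two lemmas removes the data. Define
$$\widetilde K_t=\tfrac h2\sum_k\psi\big(\sigma_k(t)^2\big),\qquad\psi(x)=-\log\big(1-(1-\alpha)x\big)-(1-\alpha)x.$$

**Lemma 3.** *Along any sequence of chains and times with $r_t\to0$, both $K_t-\widetilde K_t$ and the mutual information between $q_0$ and $x_t$ tend to zero.*

The second controls all the singular values together.

**Lemma 4.** *For a non-oscillatory chain, let $\ell=(2\sum_j\lambda_j^{-3})^{1/3}$, so that $\ell\le W$. Then*
$$\operatorname{Tr}M_{\tau+s\ell}\le4e^{-s}\qquad(s\ge1).$$
*For critically damped chains and fixed $s,b\in\mathbb R$, as $n\to\infty$,*
$$\operatorname{Tr}M_{\tau+s\ell}\to\operatorname{Tr}A_s,\qquad\det(I-bM_{\tau+s\ell})\to\det(I-bA_s).$$

Appendices B and C contain the proofs.

*Proof of Theorem 4.* The density $f$ in (6) is log-concave. If $y_*$ is its mode, then $f((y+y_*)/2)^2\ge f(y)f(y_*)$. Integrating in $y$ gives $2\int f^2\ge\max f$, so $f^2/\int f^2\le2f$. Hence
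$$r_t^2\le2\,\mathbb P(S>t),\qquad1-r_t^2\le2\,\mathbb P(S\le t).$$
We have $\mathbb ES=\tau/2$ and $\operatorname{Var}S\le\tau/(2a)=o(\tau^2)$. By Chebyshev's inequality, $r_{u\tau}\to1$ for $u<1/2$ and $r_{u\tau}\to0$ for $u>1/2$.

Lemma 3 now gives (a). It also gives the second limit in (b), because $\psi=0$ when $\alpha=1$. The first limit in (b) follows from (7), using data processing for the upper bound and weak lower semicontinuity for the lower bound.

For $\alpha\ne1$, the function $\psi$ is continuous on $[0,1]$, with $\psi(1)>0$ and $0\le\psi(x)\le C_\alpha x$. If $1/2<u<1$, then (9) gives $\sigma_k(u\tau)\to1$ for every fixed $k$. Thus $\widetilde K_{u\tau}\to\infty$, and Lemma 3 transfers this to $K_{u\tau}$. Smaller $u$ follow because $K_t$ is nonincreasing. If $u>1$, Lemma 4 gives $\operatorname{Tr}M_{u\tau}\to0$, so $\widetilde K_{u\tau}$ and $K_{u\tau}$ tend to zero. This proves (c).

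In (d), we have $\tau=2n/\lambda$, $\ell=(2n)^{1/3}/\lambda$ and $t=\tau+s\ell$. Since $t/\tau\to1$, we have $r_t\to0$. Lemmas 3 and 4 give both limits. ∎

## 8 Comparison of HOLD and HOLD++

The HOLD baselines of orders two, three and four in Sterling et al. (2025) have equally spaced rates $\lambda_j=j\mu$. We use this choice at every order $n\ge2$.

For these rates, $f(y)\propto e^{-\mu y}(1-e^{-\mu y})^{n-1}$, since $S$ has the law of the maximum of $n$ independent exponentials of rate $\mu$. Applying (3) at $t=0$ to $e_1$ and to $Fe_1=-\gamma_1e_2$ gives
$$\gamma_1^2=\frac{\int (f')^2}{\int f^2}=\mu^2\,\frac{\int_0^1x(1-x)^{2n-4}(1-nx)^2\,dx}{\int_0^1x(1-x)^{2n-2}\,dx}=\frac{n\mu^2}{2n-3}.$$
At $\gamma_1=1$ this gives $\mu=1/\sqrt2,\ 1,\ \sqrt5/2$ for $n=2,3,4$, matching the eigenvalues listed in that paper.

Let $H_n=\sum_{j\le n}1/j$. The product $a\tau$ equals $2H_n$ for HOLD and $2n$ for HOLD++. Theorems 3 and 4 therefore apply to both families, with the following values.

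| | HOLD | HOLD++ |
|---|---|---|
| Cutoff time at friction $\xi$ | $n(n+1)H_n/\xi$ | $2n^2/\xi$ |
| Spectral gap at $\gamma_1=1$ | $\sqrt{2-3/n}$ | $\sqrt{2n-3}$ |
| Cutoff time at $\gamma_1=1$ | $2H_n/\sqrt{2-3/n}\sim\sqrt2\log n$ | $2n/\sqrt{2n-3}\sim\sqrt{2n}$ |

At equal friction, critical damping is faster by a factor asymptotic to $\frac12\log n$. At $\gamma_1=1$ the ranking reverses. The gap of HOLD++ is $\sqrt n$ times larger, yet its cutoff comes $\sqrt n/H_n$ times later. This is consistent with Theorem 2, because that normalization gives the two chains different frictions.

The auxiliary variance matters as well. For HOLD++ with $\gamma_1=1$ and any fixed $\alpha\ne1$, such as the value $0.08$ in the image experiments, the required horizon is asymptotic to $\sqrt{2n}$. With $\alpha=1$, half that horizon suffices to leading order. The second half is spent forgetting how the auxiliary variables were initialized.

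## 9 Conclusion

The information that a non-oscillatory Langevin chain retains is determined by the law of a last passage time. This representation shows that critical damping is optimal within that class at every finite time, for a given friction. For all chains, the maximal group delay locates the mixing time and, together with the gap, decides whether there is cutoff.

These results concern the forward process only, and we make no claim about score estimation or sample quality. We have not determined whether critical damping also minimizes $\sigma_1(t)$, or $\widetilde K_t$ for $\alpha\ne1$, among non-oscillatory chains with a given friction.

## A Proof of Lemma 1

A chain with real rates has a real Schur form $R=Q^TFQ$, upper triangular with its eigenvalues in any prescribed order. Put $b=Q^Tc$. Then $R+R^T=-bb^T$, so $b_j^2=2\lambda_j$ and $R_{ij}=-b_ib_j$ for $i<j$. Changing the signs of columns of $Q$ makes every $b_j$ positive, and then $R=F_\lambda$.

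Conversely, put $b_j=\sqrt{2\lambda_j}$. The matrix $F_\lambda+\frac12bb^T$ is skew-symmetric. Householder reduction makes it tridiagonal in an orthonormal basis whose last vector is $b/\|b\|$. In this basis $F_\lambda$ has the form of a chain with $\xi=\|b\|^2/2$. No coupling vanishes, since a zero coupling would split off a skew-symmetric block with purely imaginary spectrum. Sign changes make the couplings positive. ∎

## B Proof of Lemma 3

Put $C=I-(1-\alpha)M_t$, $v=e^{tF}e_1$ and $\tilde p=\mathcal N(0,C\otimes I_h)$. Then $\widetilde K_t=\mathrm{KL}(\tilde p\|\pi)$. Since $0\preceq M_t\preceq I$, we have $C\succeq\min(1,\alpha)I$. Therefore $\rho:=v^TC^{-1}v=O(r_t^2)$.

Given $q_0$, the state $x_t$ is Gaussian with mean $v\otimes q_0$ and covariance $(C-\alpha vv^T)\otimes I_h$. The formula for the divergence between Gaussians gives
$$\mathbb E\,\mathrm{KL}\big(p_t(\cdot\mid q_0)\|\tilde p\big)=\tfrac12\Big[\rho\,\mathbb E\|q_0\|^2-h\alpha\rho-h\log(1-\alpha\rho)\Big]=O(r_t^2).$$
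The left side equals the mutual information between $q_0$ and $x_t$ plus $\mathrm{KL}(p_t\|\tilde p)$. Both terms are nonnegative, so both tend to zero.

Finally, $\log(\tilde p/\pi)$ is a constant plus the quadratic form with matrix $\frac12(I-C^{-1})\otimes I_h$. Comparing its expectations under $p_t$ and $\tilde p$ yields
$$K_t-\widetilde K_t=\mathrm{KL}(p_t\|\tilde p)+\tfrac12\big(\mathbb E\|q_0\|^2-\alpha h\big)(r_t^2-\rho)=O(r_t^2).\qquad ∎$$

## C Proof of Lemma 4

Put $\beta_j=1/(\ell\lambda_j)$, so that $2\sum_j\beta_j^3=1$ and $2\sum_j\beta_j=\tau/\ell$. Define
$$\kappa(x)=(-1)^{n-1}\ell\,g(\tau+\ell x),\qquad\Psi(z)=\prod_j\frac{1+\beta_jz}{1-\beta_jz}\,e^{-2\beta_jz}.$$
Let $\mathsf H_s$ be the self-adjoint operator on $L^2(0,\infty)$ with kernel $\kappa(x+y+s)$. By rescaling and Lemma 2, $\mathsf H_s^2$ and $M_{\tau+s\ell}$ have the same nonzero eigenvalues whenever $\tau+s\ell>0$.

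**Contour formula.** Let $\mathcal C$ consist of the rays $\rho e^{\pm i\pi/3}$, $\rho\ge1$, joined by a vertical segment and oriented upward. On this contour $\operatorname{Re}z\ge1/2$, and all the poles $1/\beta_j\ge2^{1/3}$ lie to its right.

By Lemma 2, $g(y)$ is minus the sum of the residues of $B(z)e^{zy}$. Replacing $z$ by $-z/\ell$ gives
$$\kappa(x)=\frac1{2\pi i}\int_{\mathcal C}\Psi(z)e^{-xz}\,dz,\qquad\tau+\ell x>0. \tag{12}$$
The arc at infinity contributes nothing, because $B$ is bounded there and $\tau+\ell x>0$.

**Bounds on the contour.** For $|z|\le1$,
$$\log\Psi(z)=\sum_j\sum_{m\ge1}\frac{2(\beta_jz)^{2m+1}}{2m+1},\qquad|\log\Psi(z)|\le\frac{1}{3(1-2^{-2/3})}<1. \tag{13}$$
On the rays, $\log|\Psi|=\sum_j\chi(\beta_j\rho)$, where
$$\chi(\rho)=\frac12\log\frac{1+\rho+\rho^2}{1-\rho+\rho^2}-\rho,\qquad\chi'(\rho)=-\frac{\rho^2(2+\rho^2)}{1+\rho^2+\rho^4}\le-\min(\rho^2,1). \tag{14}$$
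Since $\chi(0)=0$, we have $|\Psi|\le1$ on the rays. For $x\ge1$, equation (12) therefore gives
$$|\kappa(x)|\le\frac{\sqrt3\,e+4}{2\pi}\,e^{-x/2}\le2e^{-x/2}.$$
Consequently, for $s\ge1$,
$$\operatorname{Tr}M_{\tau+s\ell}=\int_s^\infty(x-s)\kappa(x)^2\,dx\le4e^{-s}.$$

**Critical damping.** Here $\beta_j=(2n)^{-1/3}$. The series in (13) converges for $|z|<(2n)^{1/3}$ and shows that $\Psi(z)\to e^{z^3/3}$ locally uniformly. By (14),
$$\frac{d}{d\rho}\log|\Psi(\rho e^{\pm i\pi/3})|\le-\tfrac12\min\big(\rho^2,(2n)^{2/3}\big).$$
So for fixed $s$ and all large $n$, we have $|\Psi|\le C_se^{-(|s|+1)\rho}$ on the rays.

The Airy function is the integral (12) with $e^{z^3/3}$ in place of $\Psi$. By dominated convergence, uniformly for $x\ge s$,
$$|\kappa(x)-\operatorname{Ai}(x)|\le\frac{e^{-(x-s)/2}}{2\pi}\int_{\mathcal C}\big|\Psi(z)-e^{z^3/3}\big|\,|e^{-sz}|\,|dz|=o(1)\,e^{-(x-s)/2}.$$
Thus $\mathsf H_s$ converges in Hilbert–Schmidt norm to the operator with kernel $\operatorname{Ai}(x+y+s)$. Its square converges in trace norm to a translate of $A_s$. Traces and Fredholm determinants are continuous in that norm, which proves the lemma. ∎
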